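# A Short Proof of the Reward Loss Bound for Certainty Equivalent Control under Local Smoothness, with a Corrected Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Re-solving a fluid relaxation in every period is a standard way to manage limited resources. Balseiro, Besbes and Pizarro bound the loss of this certainty equivalent heuristic for dynamic resource constrained reward collection (DRC²) problems. Suppose that the primitives are bounded, expected rewards are nonnegative, and the fluid value has a local quadratic lower envelope. Then, with capacities proportional to the horizon $T$, the loss is $O(\log T)$, and it is $O(1)$ when the envelope is linear.

We give a one-page proof, based on a pointwise inequality and the second and fourth moments of a martingale. It needs no concentration inequality, no estimate of an exit time, and no distinction between binding and slack resources. In particular, the original hypothesis that binding constraints remain binding can be dropped.

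One constant has to change. In one term that does not depend on $T$, we bound consumption in the Euclidean norm rather than coordinatewise. A counterexample shows that the inequality as originally written is false.

**Keywords:** dynamic resource allocation, certainty equivalent, re-solving, martingales.

## 1 Introduction

Sellers with fixed inventories and advertisers with fixed budgets must spend resources before they know which opportunities will come later. The exact dynamic program is usually out of reach. A common substitute is the certainty equivalent (CE) heuristic, which divides the remaining capacity by the remaining time and follows an optimal solution of the resulting fluid problem.

Balseiro, Besbes and Pizarro [2024], henceforth BBP, analyze this heuristic in a model that covers pricing, bidding, matching and network revenue management. Their main result, Theorem 1, bounds its loss under two local hypotheses: the fluid value has a quadratic lower envelope, and the constraints that bind initially keep binding nearby. Their proof tracks binding and slack resources separately and introduces two stopping times. It then bounds the expected time left after stopping with an exponential maximal inequality for martingales in Banach spaces. The present paper shows that much less is needed.

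**A shorter analysis.** Our proof rests on two observations.

1. The fluid value is nondecreasing in capacity. It is therefore enough to bound the capacity per remaining period from below by a martingale, and feasibility of the fluid solution already gives such a bound. Which constraints bind is irrelevant.
2. Subtracting a quartic term turns the local quadratic envelope into a lower bound on the expected reward that holds for every value of the martingale. We can then take expectations at each fixed period and add.

The only probabilistic estimate is a fourth moment, obtained by expanding a square.

**A corrected constant.** The bound in BBP contains the term $14\bar y_\infty^2/\delta^2$, where $\bar y_\infty$ bounds each coordinate of consumption and $\delta$ is the radius of the envelope. We prove the bound with $14\bar y_2^2/\delta^2$, where $\bar y_2$ bounds the Euclidean norm of consumption. Our other terms are no larger than theirs, and our hypotheses are weaker. The two norms agree when at most one resource is used per period. In general the original inequality cannot be proved: Proposition 2 shows that it fails even if 14 is replaced by any other absolute constant.

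We compare our argument with earlier ones after stating the theorem in §3.1. The proof is in Appendix A. Statements and numbering attributed to BBP refer to the manuscript version of their paper.

## 2 Model

We use the DRC² model of BBP. There are $T$ periods and $L$ resources with capacities $C\in\mathbb R^L_+$. In period $t$, the decision maker observes a context $\theta_t\sim p$, chooses an action $a_t\in\mathcal A$, and then observes a shock $\epsilon_t\sim f$. All contexts and shocks are independent. She earns $r_t=r(\theta_t,a_t,\epsilon_t)\in\mathbb R$ and consumes $y_t=y(\theta_t,a_t,\epsilon_t)\in\mathbb R^L$. A null action $a_0$ always gives zero reward and zero consumption.

A policy $\pi$ chooses $a_t$, possibly at random, using $\theta_t$ and the history $\mathcal H_{t-1}=(\theta_s,a_s,\epsilon_s)_{s<t}$. It is feasible if $\sum_t y_t\le C$ almost surely. Its value is $J^\pi(C,T)=\mathbb E\sum_t r_t$, and $J^*(C,T)$ is the supremum of this value over feasible policies.

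We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and vector inequalities are coordinatewise.

### 2.1 Discussion of the sign convention

Rewards and consumptions may take either sign. In their inequality (1), BBP use that the rewards collected by the CE heuristic are nonnegative. We need only the following weaker form of this convention, which we keep throughout:

$$
\mathbb E_t[r_t]\ge 0\quad\text{in every period under the CE heuristic.}\tag{S}
$$

Condition (S) is immediate if $\mathbb E_\epsilon[r(\theta,a,\epsilon)]\ge0$ for all $\theta,a$. It also holds if $\mathbb E_\epsilon[y(\theta,a,\epsilon)]\ge0$ for all $\theta,a$. In that case an optimal fluid solution puts no mass on actions with negative expected reward, since moving that mass to $a_0$ would improve it. Section 5 of BBP takes both expectations to be nonnegative.

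## 3 Analysis of the Certainty Equivalent Heuristic

A control $\phi$ assigns a distribution over actions to each context. For $\rho\in\mathbb R^L_+$, the fluid problem is

$$
\bar J(\rho)=\sup_\phi\Big\{\mathbb E[r(\theta,a,\epsilon)]\ :\ \mathbb E[y(\theta,a,\epsilon)]\le\rho\Big\},
\qquad \theta\sim p,\quad a\sim\phi(\theta),\quad \epsilon\sim f .
$$

As in BBP, the supremum is assumed to be attained, and $\phi^*_\rho$ denotes any measurable choice of optimizer. The function $\bar J$ is clearly nondecreasing. It is nonnegative because $a_0$ is available, and concave because controls can be mixed.

**Algorithm 1 (CE).** Set $c_1=C$. For $t=1,\dots,T$:

1. Let $n_t=T-t+1$ and $\rho_t=c_t/n_t$.
2. Observe $\theta_t$ and draw $a\sim\phi^*_{\rho_t}(\theta_t)$.
3. Play $a$ if $y(\theta_t,a,\epsilon)\le c_t$ for every shock $\epsilon$. Otherwise play $a_0$.
4. Set $c_{t+1}=c_t-y_t$.

Thus $\rho_1=C/T$, and we write $\underline\rho_1$ for its smallest coordinate. The following benchmark is classical (see Gallego and van Ryzin 1997, and BBP for this model). Appendix B.1 gives the short proof.

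**Proposition 1.** $J^*(C,T)\le T\bar J(\rho_1)$.

### 3.1 Bound on the reward loss

**Assumption 1.** The reward function is bounded above. There are $\bar y_2,\bar y_\infty>0$ such that $\|y(\theta,a,\epsilon)\|\le\bar y_2$ and $\|y(\theta,a,\epsilon)\|_\infty\le\bar y_\infty$ for all $\theta,a,\epsilon$.

**Assumption 2.** The gradient $\mu=\nabla\bar J(\rho_1)$ exists, and there are $K\ge0$ and $0<\delta<\underline\rho_1$ such that

$$
\bar J(\rho_1+x)\ \ge\ \bar J(\rho_1)+\mu^\top x-\frac K2\|x\|^2\qquad\text{whenever }\|x\|\le\delta .
$$

Assumption 1 is the same as in BBP. Their Assumption 2 refers to the set $\mathcal C$ of resources that bind at $\rho_1$, and concerns all $x$ with $\|x|_{\mathcal C}\|\le\delta$ and $x_l\ge-\delta$ for $l\notin\mathcal C$. For these $x$ it requires:

- (i) the inequality above, with $\|x|_{\mathcal C}\|^2$ in place of $\|x\|^2$;
- (ii) an optimal solution at $\rho_1+x$ under which every resource in $\mathcal C$ binds.

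That region contains the ball $\|x\|\le\delta$, and $\|x|_{\mathcal C}\|\le\|x\|$. Hence (i) alone implies our Assumption 2, with the same $K$ and $\delta$.

**Theorem 1.** *Under Assumptions 1 and 2 and the convention (S),*

$$
J^*(C,T)-J^{\rm CE}(C,T)\ \le\ \bar y_2^2K\log T+\left(\frac{\bar y_\infty}{\underline\rho_1-\delta}+\frac{14\,\bar y_2^2}{\delta^2}\right)\bar J(\rho_1).
$$

*The same bound holds for $T\bar J(\rho_1)-J^{\rm CE}(C,T)$.*

When $C=T\rho_1$ and the other primitives are fixed, the loss is therefore $O(\log T)$, and it is $O(1)$ if $K=0$.

For comparison, the right-hand side stated by BBP is

$$
\bar y_2^2K\log T+\left(\frac{2\bar y_\infty}{\underline\rho_1-\delta}+\frac{14\,\bar y_\infty^2}{\delta^2}\right)\bar J(\rho_1).\tag{1}
$$

Theorem 1 implies the bound (1) whenever $\bar y_\infty\ge\bar y_2$. The choice $\bar y_\infty=\bar y_2$ is always admissible in Assumption 1, and it loses nothing if at most one resource is used per period. For smaller $\bar y_\infty$, the bound (1) can fail (§4.2).

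To prove the theorem, we construct a mean-zero martingale $X_t$ such that, apart from a bounded number of final periods,

$$
\mathbb E_t[r_t]\ \ge\ \bar J(\rho_1)+\mu^\top X_t-\frac K2\|X_t\|^2-\frac{2\bar J(\rho_1)}{\delta^4}\|X_t\|^4 .\tag{2}
$$

The linear term has mean zero. The quadratic term has mean $O(1/n_t)$ and produces the logarithm. The quartic term has mean $O(1/n_t^2)$ and produces a constant.

**Connection with earlier analyses.** The martingale comes from Jasin and Kumar [2012]; see also Jasin [2014] for pricing. BBP carry it over to the present model. Our second-moment calculation is theirs, and they already use a one-sided comparison for slack resources. We apply that comparison to all resources and combine it with monotonicity of $\bar J$.

The proof in BBP is the only one we know at this level of generality. Inequality (2) replaces its exit-time estimate (Lemma B-3), which rests on Pinelis [1994], and its use of optional stopping. Their Lemma B-4, on the gradient along slack resources, also becomes unnecessary. Working at fixed times avoids one further difficulty. BBP assign mean zero to a sum of martingale values up to a stopping time, whereas optional stopping gives this only for a sum of increments.

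Other analyses treat narrower models or different policies. Chen, Li and Ye [2021] handle finitely many types with unknown probabilities, using basis stability and stopping times. Jiang, Ma and Zhang [2022] and Chen and Wang [2025] have already shown that CE can perform well when the binding set changes. They study accept/reject problems under distributional conditions, and bound the loss period by period through the convergence of empirical dual solutions. Ao, Jiang and Simchi-Levi [2026] allow changing binding sets for a pricing policy that solves the fluid problem once.

Using a fourth moment to obtain summable errors goes back to Cantelli's proof of the strong law of large numbers. Li and Zhang [2026] use summable higher moments to analyze a first-order allocation policy.

## 4 Drivers of the Bound: Binding Constraints and the Number of Resources

### 4.1 When the binding constraints change

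Dropping requirement (ii) enlarges the scope of the theorem. Consider one product offered at a price $a\in[0,1]$ to buyers whose values are uniform on $[0,1]$. A sale probability $q$ yields expected revenue $q(1-q)$, so Jensen's inequality gives

$$
\bar J(\rho)=\tfrac14-\big((\tfrac12-\rho)^+\big)^2 .
$$

The constraint binds at $\rho_1=1/2$ and is slack at every larger $\rho$, so (ii) fails. Assumption 2 nevertheless holds with $K=2$ and $\delta=1/4$, and Theorem 1 gives an $O(\log T)$ loss.

### 4.2 When many resources are consumed together

The second term of (1) does not involve $L$ or $\bar y_2$. The next result shows that some such dependence is unavoidable.

**Proposition 2.** *For every $T\ge2$ there is an instance with $L=64T$ resources and nonnegative rewards and consumptions that has the following properties.*

1. *Assumption 1 holds with $\bar y_\infty=1$ and $\bar y_2=\sqrt L$. Moreover, $\underline\rho_1\ge1/4$ and $\bar J(\rho_1)\le1$.*
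2. *All resources bind, and both (i) and (ii) hold with $\delta=1/8$ and every $K\ge0$.*
3. *For every choice of fluid optimizers, $J^*(C,T)-J^{\rm CE}(C,T)\ge\sqrt T/96-1$.*

The proof is in Appendix B.2. With $K=1/(L\log T)$, expression (1) is at most $1+16+896=913$ on these instances, while the loss tends to infinity. Thus (1) is not a valid bound. Multiplying it by a power of $\log L$ would not repair it.

The discrepancy enters in Lemma B-3 of BBP. The inequality of Pinelis used there requires an almost sure bound on the Euclidean norm of each increment, and a coordinatewise bound is substituted. Correcting that step also leads to $14\bar y_2^2/\delta^2$.

**Connection with earlier analyses.** The example exploits the known loss of order $\sqrt T$ at a kink of the fluid value (see Bumpensanti and Wang 2020). In high dimension, a kink can lie at constant Euclidean distance from $\rho_1$ while being only $O(1/\sqrt T)$ away in each coordinate.

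## 5 Concluding Remarks

For bounded primitives and nonnegative expected rewards, the guarantee for the CE heuristic follows from the local envelope, the monotonicity and concavity of the fluid value, and two moments of one martingale.

The best dependence on the size of consumption remains undetermined here. With the other parameters held bounded, Theorem 1 gives a constant term of order $\bar y_2^2$, while Proposition 2 shows only that order $\bar y_2$ is necessary.

## References

R. Ao, J. Jiang and D. Simchi-Levi. The value of information in resource-constrained pricing. arXiv:2603.24974, 2026.

S. R. Balseiro, O. Besbes and D. Pizarro. Survey of dynamic resource-constrained reward collection problems: Unified model and analysis. *Operations Research*, 2024. doi:10.1287/opre.2023.2441.

P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7), 2020.

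G. Chen, X. Li and Y. Ye. An improved analysis of LP-based control for revenue management. arXiv:2101.11092, 2021.

Y. Chen and W. Wang. Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716, 2025.

G. Gallego and G. van Ryzin. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* 45(1), 1997.

S. Jasin. Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62(5), 2014.

S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37(2), 2012.

J. Jiang, W. Ma and J. Zhang. Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996, 2022.

M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.

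I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4), 1994.

## A Proof of Theorem 1

All random variables refer to Algorithm 1. Write $\bar J_1=\bar J(\rho_1)$ and $m=\bar y_\infty/(\underline\rho_1-\delta)$. Define $X_1=0$ and, for $t<T$,

$$
X_{t+1}=
\begin{cases}
X_t+\dfrac{\mathbb E_t[y_t]-y_t}{T-t}&\text{if }\|X_t\|\le\delta,\\[2mm]
X_t&\text{otherwise.}
\end{cases}
$$

Then $X_t$ is determined by $\mathcal H_{t-1}$ and $\mathbb E_t[X_{t+1}]=X_t$. In particular, $\mathbb E[X_t]=0$.

**Lemma A-1.** *If $n_t\ge m$ and $\|X_t\|\le\delta$, then $\rho_t\ge\rho_1+X_t$, $\ \mathbb E_t[y_t]\le\rho_t$, and $\mathbb E_t[r_t]=\bar J(\rho_t)$.*

*Proof.* The first conclusion implies the other two. Indeed, it gives $c_t=n_t\rho_t\ge m(\underline\rho_1-\delta)\mathbf 1=\bar y_\infty\mathbf 1$, so the action drawn from $\phi^*_{\rho_t}$ is always played.

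We prove the first conclusion by induction, the case $t=1$ being trivial. Suppose $n_{t+1}\ge m$ and $\|X_{t+1}\|\le\delta$. Then $n_t\ge m$. Also $\|X_t\|\le\delta$, because $X$ does not move once it is outside the ball. The lemma thus holds at $t$, and $c_{t+1}=c_t-y_t$ gives

$$
\rho_{t+1}=\rho_t+\frac{\rho_t-y_t}{T-t}\ \ge\ \rho_1+X_t+\frac{\mathbb E_t[y_t]-y_t}{T-t}=\rho_1+X_{t+1}.\qquad\square
$$

**Lemma A-2.** *Let $V_t=\bar y_2^2\sum_{k=n_t}^{T-1}k^{-2}$. Then $\mathbb E\|X_t\|^2\le V_t$ and $\mathbb E\|X_t\|^4\le8V_t^2$.*

*Proof.* We use induction, starting from $X_1=0$ and $V_1=0$. Let $d=X_{t+1}-X_t$ and $v=V_{t+1}-V_t=\bar y_2^2/(T-t)^2$. We have $\mathbb E_t[d]=0$, and Assumption 1 gives $\mathbb E_t\|d\|^2\le v$ and $\|d\|^2\le4v$.

Write $\|X_{t+1}\|^2=\|X_t\|^2+Z$, where $Z=2X_t^\top d+\|d\|^2$. Then $\mathbb E_t[Z]\le v$, which gives the first bound. Moreover,

$$
\mathbb E_t[Z^2]\le\mathbb E_t\big[8\|X_t\|^2\|d\|^2+2\|d\|^4\big]\le8v\|X_t\|^2+8v^2 .
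$$

Expanding $(\|X_t\|^2+Z)^2$ now yields

$$
\mathbb E\|X_{t+1}\|^4\le8V_t^2+10vV_t+8v^2\le8(V_t+v)^2.\qquad\square
$$

*Proof of Theorem 1.* By Proposition 1, it suffices to bound $\sum_{t=1}^T(\bar J_1-\mathbb E[r_t])$.

**Part 1: one period.** We first note that $\delta\|\mu\|\le\bar J_1$. For $\mu\neq0$, this follows from concavity:

$$
0\le\bar J\big(\rho_1-\delta\mu/\|\mu\|\big)\le\bar J_1-\delta\|\mu\| .
$$

Fix $t$ with $n_t\ge m$. We check (2) in two cases.

- If $\|X_t\|\le\delta$, Lemma A-1 and monotonicity give $\mathbb E_t[r_t]=\bar J(\rho_t)\ge\bar J(\rho_1+X_t)$. Assumption 2 then gives (2).
- If $\|X_t\|>\delta$, then $\bar J_1+\mu^\top X_t\le\bar J_1(1+\|X_t\|/\delta)\le2\bar J_1\|X_t\|^4/\delta^4$. The right side of (2) is thus nonpositive, and the left side is nonnegative by (S).

Take expectations in (2) and apply Lemma A-2. Since (S) also gives $\bar J_1-\mathbb E[r_t]\le\bar J_1$, we obtain

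$$
\bar J_1-\mathbb E[r_t]\ \le\ \frac K2V_t+\bar J_1\min\Big\{1,\frac{16V_t^2}{\delta^4}\Big\}.\tag{A-1}
$$

**Part 2: summing over periods.** Exchanging the order of summation and using $1/k\le2\log(1+1/k)$, we get

$$
\frac K2\sum_{t=1}^TV_t=\frac K2\,\bar y_2^2\sum_{k=1}^{T-1}\frac1k\ \le\ \bar y_2^2K\log T .
$$

Next, $\sum_{k\ge n}k^{-2}\le7/(4n)$ for all $n\ge1$: the sum equals $\pi^2/6$ for $n=1$, and is at most $n^{-2}+n^{-1}$ for $n\ge2$. Hence $4V_t/\delta^2\le B/n_t$ with $B=7\bar y_2^2/\delta^2$, and

$$
\sum_{t=1}^T\min\Big\{1,\frac{16V_t^2}{\delta^4}\Big\}\le\int_0^\infty\min\Big\{1,\frac{B^2}{u^2}\Big\}\,du=2B=\frac{14\,\bar y_2^2}{\delta^2}.
$$

Finally, at most $m$ periods have $n_t<m$, and by (S) each of them loses at most $\bar J_1$. Adding $m\bar J_1$ to the sum of (A-1) over the other periods proves the theorem. $\square$

## B Additional Proofs

### B.1 Proof of Proposition 1

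Fix a feasible policy $\pi$. Let $\phi(\theta)$ be the distribution of the action that $\pi$ takes on seeing $\theta$, averaged over a uniformly chosen period $t$ and over $\mathcal H_{t-1}$. Since $\mathcal H_{t-1}$, $\theta_t$ and $\epsilon_t$ are independent, $\phi$ has expected reward $J^\pi(C,T)/T$ and expected consumption $\mathbb E[\sum_ty_t]/T\le\rho_1$. Hence $J^\pi(C,T)\le T\bar J(\rho_1)$. $\square$

### B.2 Proof of Proposition 2

**Step 1: the instance.** Write $\langle z\rangle=L^{-1}\sum_lz_l$ for the average coordinate of a vector $z$. Set

$$
\eta=\frac1{8\sqrt L}=\frac1{64\sqrt T},\qquad
\rho_1=\big(\tfrac14+\eta\big)\mathbf 1,\qquad
h(s)=s+\tfrac14-\big(\tfrac14-s\big)^+ ,
$$

and let $C=T\rho_1$. The function $h$ is concave and strictly increasing, with $h(0)=0$. There is one context, and the shock is uniform on $\{-1,1\}$. The actions are:

- the null action, which we identify with the vector $a=0$;
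- *regular* actions $a\in[1/8,7/8]^L$, with reward $h(\langle a\rangle)$ and consumption $a+(\epsilon/8)\mathbf 1$;
- one *safe* action, with reward $1/2+\eta-1/T$ and consumption exactly $\rho_1$.

Rewards are nonnegative and bounded, and consumptions lie in $[0,1]^L$. Fluid optimizers exist by compactness and continuity.

**Step 2: the hypotheses.** The regular action $a=\rho_1$ has the same expected consumption as the safe action, and the larger reward $1/2+\eta$. Hence no fluid optimizer, at any $\rho$, uses the safe action.

Jensen's inequality then gives $\bar J(\rho)\le h(\langle\rho\rangle)$. For $\rho\in[1/8,7/8]^L$, the action $a=\rho$ attains this value. Because $h$ is strictly increasing, every optimizer at such a $\rho$ makes all constraints bind.

If $\|\rho-\rho_1\|\le1/8$, then $\rho$ lies in this cube and $|\langle\rho-\rho_1\rangle|\le1/(8\sqrt L)=\eta$. Thus $\langle\rho\rangle\ge1/4$, and $\bar J(\rho)=\langle\rho\rangle+1/4$ is affine on the ball. This proves the first two properties.

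**Step 3: the loss.** Always playing the safe action is feasible, so

$$
J^*(C,T)\ge T\big(\tfrac12+\eta\big)-1 .
$$

The CE heuristic plays only null and regular actions. Let $b_t=\langle a_t\rangle$ and $D=\sum_t(1/4-b_t)^+$. We have $\mathbb E[b_t]=\mathbb E\langle y_t\rangle$, and feasibility gives $\sum_t\langle y_t\rangle\le T(1/4+\eta)$. Therefore

$$
J^{\rm CE}(C,T)=\mathbb E\sum_th(b_t)\le T\big(\tfrac12+\eta\big)-\mathbb E[D].
$$

It remains to show that $\mathbb E[D]\ge\sqrt T/96$. In every period,

$$
\langle y_t\rangle\ \ge\ \tfrac14+\tfrac18\epsilon_t-\tfrac32\big(\tfrac14-b_t\big)^+ .
$$

For a regular action, this follows from $\langle y_t\rangle=b_t+\epsilon_t/8$. For the null action, the right side is at most zero.

Let $W=\sum_t\epsilon_t$. Summing over $t$ and using feasibility gives $12D\ge W-8\eta T=W-\sqrt T/8$. Since $D\ge0$, it follows that $12D\ge W^+-\sqrt T/8$. By symmetry, Hölder's inequality and $\mathbb E[W^4]\le3T^2$,

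$$
\mathbb E[W^+]=\tfrac12\,\mathbb E|W|\ \ge\ \frac{(\mathbb E[W^2])^{3/2}}{2(\mathbb E[W^4])^{1/2}}\ \ge\ \frac{\sqrt T}{2\sqrt3}\ \ge\ \frac{\sqrt T}4 .
$$

Hence $12\,\mathbb E[D]\ge\sqrt T/8$, as required. $\square$
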